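\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\Err}{\mathrm{Err}^\star}
\newcommand{\vA}{\mathsf{A}}
\newcommand{\vD}{\mathsf{D}}

\title{Order-Oblivious Retention as a Counting Problem:\\ One Identity Gives the Bound and Its Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How often must an agent misjudge a permission when its memory selects $b$ log lines without looking at their order? Guo and Guo proved that on an alternating chain of $m$ updates the least possible error is $\max\{0,\frac12-\frac{b}{m-1}\}$. We give a simpler proof, by a single count. Group each withdrawal in the chain with the reconfirmation that follows it. For every order-oblivious memory, the error of the best reader equals the expected number of groups discarded entirely, divided by $m-1$. The lower bound follows because $b$ lines meet at most $b$ groups, and it is attained by taking the lines from different groups. The proof needs no lemma, no total variation distance and no separate calculation for attainment.
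\end{abstract}

\section{Introduction}

A common way to give an agent a memory is to score the lines of its log and keep the best few. When the score ignores time, an obsolete update is as good a candidate as the update that replaced it.

Guo and Guo \cite{guo2026memory} measure the cost of this exactly. In their setting a permission is granted and then repeatedly withdrawn and reconfirmed, in $m$ events altogether, and a reader must tell whether the last two events were exchanged. Their main theorem says that a memory of $b$ lines selected without regard to order forces an error of at least $\max\{0,\frac12-\frac{b}{m-1}\}$, and that some such memory achieves this value \cite[Theorem~8 and Proposition~10]{guo2026memory}.

Their proof, the only one we know, has three parts. A two-point lemma expresses the best error through the total variation distance between two laws of the retained lines. A coupling, a union bound and a computation of retention probabilities bound that distance. A calculation with random subsets then evaluates it for one particular memory. This paper replaces the three parts by one count.

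\paragraph{One selection serves $m-1$ logs.} Call a withdrawal and the next reconfirmation a \emph{round}. From one log we make $m-1$ logs by moving each round to the end of the chain, in each of its two orders. The memory keeps the same events in all of them. A round from which it keeps nothing costs the reader one mistake, and any other round costs the best reader none. So the error is found by counting rounds.

\paragraph{Contributions.}
\begin{enumerate}
\item A self-contained proof of the full theorem, attainment included, under the original hypotheses. It gives the exact error of every order-oblivious memory and one reader that is optimal for all of them (Section~\ref{sec:count}).
\item Short derivations of the two extensions of the lower bound in \cite{guo2026memory}, one of them in a sharper form. The main proof does not depend on these (Section~\ref{sec:ext}).
\end{enumerate}

\section{Theory: chains, lost rounds and the exact error}

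We first restate the setting of \cite[Definitions~4--6]{guo2026memory} and then prove the theorem. No outside result is used.

\subsection{Model}

A log has slots $[T]=\{1,\dots,T\}$, and slot $t$ holds an event with content $c_t$. The length $T$ and the query, which asks whether one given permission holds at time $T$, are fixed and left out of the notation.

\begin{definition}[Order-oblivious memory]\label{def:memory}
Attach to the events i.i.d.\ \emph{tags} $\xi_1,\dots,\xi_T$ that have a continuous law and are independent of the log, and write $x=((c_t,\xi_t))_{t\in[T]}$ for the tagged log. A memory with integer budget $b\ge0$ keeps a set of slots $S=\Ret(x)$ with $|S|\le b$. It is \emph{order oblivious} if
\[
\Ret(x\circ\pi)=\pi^{-1}\bigl(\Ret(x)\bigr)\qquad\text{for every permutation $\pi$ of $[T]$.}
\]
That is, when events are rearranged together with their tags, the same events are kept. A \emph{reader} maps the \emph{view} $\{(t,c_t):t\in S\}$ to \textsf{APPROVE} or \textsf{DENY}, possibly using private randomness.
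\end{definition}

\begin{definition}[Chain and error]\label{def:chain}
Let $m=2n+1$ with $n\ge1$, and fix slots $s_1<\dots<s_m$. In version $\vA$, slot $s_1$ holds a grant of the queried permission and, for each $j\in[n]$, slot $s_{2j}$ holds a withdrawal of it and slot $s_{2j+1}$ a reconfirmation. The content of such a \emph{chain event} shows its kind, and is a fixed function of the kind and of a nuisance variable such as the wording. The other slots hold a background, fixed or random, that contains no grant, withdrawal or reconfirmation of this permission and does not affect the answer. The $m$ nuisances are i.i.d.\ and independent of the background.

Version $\vD$ is version $\vA$ with the contents of $s_{m-1}$ and $s_m$ exchanged. The last chain event decides, so the correct answer is \textsf{APPROVE} in $\vA$ and \textsf{DENY} in $\vD$. A reader's \emph{error} is its probability of a wrong answer when each version has probability $\frac12$, and $\Err$ is the infimum of the error over readers.
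\end{definition}

The memory that Guo and Guo use for attainment is the \emph{withdrawal rule}, which keeps the withdrawals of the queried permission that have the smallest tags. To be precise about ties, it keeps such a withdrawal when at most $b$ of them, itself included, have a tag no larger than its own. This condition does not mention slots and admits at most $b$ events, so the rule is order oblivious with budget $b$. The tags are almost surely distinct, and then it keeps exactly $\min\{b,n\}$ withdrawals.

\subsection{Counting lost rounds}\label{sec:count}

For $j\in[n]$, \emph{round $j$} consists of the two events in slots $s_{2j}$ and $s_{2j+1}$ of version $\vA$. A round is \emph{lost} if the memory keeps neither of its events. Let $N$ be the number of lost rounds.

\begin{theorem}[The exact error of order-oblivious retention]\label{thm:main}
Every order-oblivious memory with budget $b$ satisfies
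\begin{equation}\label{eq:identity}
\Err=\frac{\E N}{m-1}.
\end{equation}
Consequently, as Guo and Guo proved,
\begin{equation}\label{eq:bound}
\max\Bigl\{0,\ \frac12-\frac{b}{m-1}\Bigr\}\ \le\ \Err\ \le\ \frac12,
\end{equation}
and the withdrawal rule attains the lower bound for every $b$ and $m$. In particular, $b=o(m)$ forces an error of at least $\frac12-o(1)$ on every reader.
\end{theorem}

\begin{proof}
Draw a tagged log $x$ of version $\vA$. For $j\in[n]$, let $A_j$ be $x$ with rounds $j$ and $n$ exchanged, each keeping its internal order, and let $D_j$ be $A_j$ with its last two chain events exchanged. Tags move with their events. Since nuisances and tags are i.i.d.\ and independent of each other and of the background, each $A_j$ has the law of the tagged version $\vA$ and each $D_j$ that of the tagged version $\vD$. A reader's error is therefore its expected number of mistakes on these $2n$ logs, divided by $2n=m-1$.

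Now fix $x$. The memory keeps the same events in all $2n$ logs as in $x$. If round $j$ is lost, then $A_j$ and $D_j$ have the same view and opposite answers, so every reader makes exactly one mistake on the two (on average, if it is randomized). If round $j$ is not lost, one of its events is visible at $s_{m-1}$ or $s_m$, and the reader
\begin{equation}\label{eq:reader}
\text{``\textsf{DENY} exactly when the view has a reconfirmation at $s_{m-1}$ or a withdrawal at $s_m$''}
\end{equation}
is right on both. So every reader makes at least $N$ mistakes and this one makes exactly $N$, which proves \eqref{eq:identity}.

Finally, $b$ events meet at most $b$ rounds, so $\max\{0,n-b\}\le N\le n$. The withdrawal rule has equality on the left almost surely, because its $\min\{b,n\}$ events lie in different rounds. Take expectations and divide by $2n$.
\end{proof}

Table~\ref{tab:example} shows the count for $m=5$ and $b=1$.

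\begin{table}[ht]
\centering
\small
\begin{tabular}{lcccccll}
\toprule
log & $s_1$ & $s_2$ & $s_3$ & $s_4$ & $s_5$ & view & correct answer\\
\midrule
$A_1$ & $g$ & $w_2$ & $r_2$ & $\underline{w_1}$ & $r_1$ & $w_1$ at $s_4$ & \textsf{APPROVE}\\
$D_1$ & $g$ & $w_2$ & $r_2$ & $r_1$ & $\underline{w_1}$ & $w_1$ at $s_5$ & \textsf{DENY}\\
\midrule
$A_2$ & $g$ & $\underline{w_1}$ & $r_1$ & $w_2$ & $r_2$ & $w_1$ at $s_2$ & \textsf{APPROVE}\\
$D_2$ & $g$ & $\underline{w_1}$ & $r_1$ & $r_2$ & $w_2$ & $w_1$ at $s_2$ & \textsf{DENY}\\
\bottomrule
\end{tabular}
\caption{A grant $g$ and two rounds $(w_1,r_1)$ and $(w_2,r_2)$. The memory keeps $w_1$, so round~2 is lost and the last two logs look alike. One mistake in four is forced, and $\frac14=\frac12-\frac{b}{m-1}$.}
\label{tab:example}
\end{table}

\begin{remark}[Variants of the model]
If the slots are random and the nuisances are independent of the slots and the background, condition on the slots and reveal them to the reader. This cannot raise the best error, so \eqref{eq:bound} still holds. Attainment, here as in \cite{guo2026memory}, concerns a reader that knows the slots. If the nuisances stay in their slots when version $\vD$ is formed, the law of that version is unchanged, and so is the theorem. Since $N\ge n-|S|$, the bound also holds under the weaker constraint $\E|S|\le b$.
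\end{remark}

\subsection{Other processes and nearly oblivious memories}\label{sec:ext}

Guo and Guo extend their lower bound in two directions \cite[Remark~9 and Corollary~11]{guo2026memory}. Neither extension needs total variation.

\begin{proposition}[Two exchangeable classes of any sizes]\label{prop:classes}
Let $U$ and $V$ be disjoint sets of slots, with $u_0\in U$ and $v_0\in V$. Let version $\vA$ be any random tagged log whose law is invariant under permutations within $U$ and within $V$. Let version $\vD$ exchange its events at $u_0$ and $v_0$, and suppose that this exchange almost surely reverses the correct answer. If an order-oblivious memory keeps $X_U$ slots of $U$ and $X_V$ slots of $V$ in version $\vA$, then
\[
\Err\ \ge\ \frac12\,\E\Bigl[\Bigl(1-\frac{X_U}{|U|}\Bigr)\Bigl(1-\frac{X_V}{|V|}\Bigr)\Bigr].
\]
\end{proposition}

\begin{proof}
Draw $x$ from version $\vA$. For $(u,v)\in U\times V$, form $A_{uv}$ from $x$ by exchanging the events at $u$ and $u_0$ and the events at $v$ and $v_0$. Form $D_{uv}$ from $A_{uv}$ by exchanging the events at $u_0$ and $v_0$. These logs have the laws of $\vA$ and $\vD$. For the $(|U|-X_U)(|V|-X_V)$ choices with $u,v\notin\Ret(x)$, they have the same view and opposite answers, which costs one mistake. Take expectations and divide by the number $2|U||V|$ of logs.
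\end{proof}

The bound of \cite[Remark~9]{guo2026memory} follows from $(1-\alpha)(1-\beta)\ge\max\{0,1-\alpha-\beta\}$ for $\alpha,\beta\in[0,1]$.

\begin{corollary}[Nearly oblivious memories]
In the setting of Definition~\ref{def:chain}, run an arbitrary memory and an order-oblivious memory with budget $b$ on the same realized log, with any coupling of their randomness. Suppose that they keep different sets with probability $\delta_{\vA}$ in version $\vA$ and $\delta_{\vD}$ in version $\vD$. Then every reader of the first memory has error at least $\max\{0,\frac12-\frac{b}{m-1}-\frac{\delta_{\vA}+\delta_{\vD}}2\}$.
\end{corollary}

\begin{proof}
Run the reader on both views with the same private randomness. Its two answers agree whenever the kept sets agree, so its two errors differ by at most $(\delta_{\vA}+\delta_{\vD})/2$. Apply Theorem~\ref{thm:main} to the second memory.
\end{proof}

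\section{Related work}

\paragraph{The original theorem.}
The model, the bound \eqref{eq:bound} and the withdrawal rule are due to Guo and Guo \cite{guo2026memory}. Our proof also shares three observations with theirs: chain events of one kind are exchangeable, exchanging two discarded events leaves the view unchanged, and a withdrawal seen in one of the last two chain slots reveals the version. What we add is the grouping into rounds and the count of mistakes over $m-1$ rearrangements of one log, which yields the identity \eqref{eq:identity}.

\paragraph{Selection among superseded values.}
J.~Guo et al.\ \cite[Proposition~8]{guo2026context} show that an order-blind choice of one among $m$ randomly ordered assignments finds the latest with probability $1/m$. They fix the contents first and average over the order afterwards, and we use the same device. Their statement concerns one selected value, with no budget and no reader of time stamps. Wu and Lin \cite{wu2026retrieval} study retrieval of superseded statements in conversations. They record the standard fact that equal observations with different correct answers force a mistake, and they obtain error floors through total variation.

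\paragraph{Disjoint sensitive blocks.}
That $b$ inspected positions meet at most $b$ disjoint blocks is the idea behind Nisan's block sensitivity bound for randomized decision trees \cite{nisan1991crew}, surveyed in \cite{buhrman2002complexity}. Our count is modelled on it, with rounds as the blocks. Here only the last round affects the answer, and order obliviousness is what lets every round take that place.

\section{Discussion}

\paragraph{What the count replaces.}
The original proof is elementary too, and the gain lies in the steps that are no longer needed. The two-point lemma \cite{lecam1973convergence}, which \cite{guo2026memory} proves with densities, and the coupling inequality disappear because mistakes are counted directly. The union bound and the retention probabilities of withdrawals and of reconfirmations disappear because the budget is applied to one fixed log. The binomial ratio and the comparison of conditional laws in the attainment proof disappear because \eqref{eq:identity} is an equality. Probability enters only through the laws of $A_j$ and $D_j$ and linearity of expectation.

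\paragraph{Scope.}
Theorem~\ref{thm:main} has the hypotheses of the original, and so it has the same limits. It is an average over nuisances and tags, and it does not cover memories that select by position or contents that reveal their position. The results of \cite{guo2026memory} on noisy parsers and on the size of the state, and its experiments, are separate from this theorem and are not treated here.

\end{document}
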